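# Elastic I-optimal Design of Generalized Linear Models with Unknown Coefficients: Convergence at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Deng proved that their sequential algorithm converges to the Elastic I-optimal (EI-optimal) design of a generalized linear model when the candidate pool is finite and the regression coefficients are given. We remove both requirements and determine the best possible rate. The algorithm is run at estimated coefficients, with a vanishing log-determinant penalty. For a model with $l$ coefficients and a bounded linear predictor, the design formed by the first $n$ runs converges almost surely to EI-optimality at the true coefficients, and its expected efficiency is at least $1-Cl/\sqrt n$. The constant $C$ does not depend on the experimental region, the prediction measure or any condition number, and the optimal design may be singular. No adaptive procedure improves the order $l/\sqrt n$. On a fixed finite pool with a nonsingular prediction matrix, the expected number of lost runs is bounded. We also show that the actual prediction error attains the locally optimal value to first order.

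*Keywords:* Adaptive design; Minimax rate; Parameter dependence; Sequential algorithm

## 1 Introduction

The information that an experiment provides about a generalized linear model (GLM) depends on the coefficients that the experiment is meant to estimate. A convergence theorem for a design algorithm is therefore most useful when it does not take those coefficients as an input.

Let $\Omega$ be the experimental region and $g=[g_1,\dots,g_l]^T$ the basis. The response at $x$ has mean $\mu(\eta)$ and variance $\sigma^2(\eta)$, where $\eta=\beta^Tg(x)$ and $\mu$ is the inverse link. Put $w=(\mu')^2/\sigma^2$ and $v=(\mu')^2$. For a coefficient vector $b$, write $w_b(x)=w(b^Tg(x))$ and $v_b(x)=v(b^Tg(x))$. A design $\xi$ places weights $\lambda_i>0$, summing to one, on finitely many points $x_i$ of a candidate set $\mathcal C\subseteq\Omega$. Given a probability distribution $F$ on $\Omega$, the EI criterion of Li and Deng (2018) is

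$$
\mathrm{EI}(\xi,b)=\operatorname{tr}\{A(b)I(\xi,b)^{-1}\},\qquad
I(\xi,b)=\int w_b\,gg^T\,\mathrm d\xi,\qquad A(b)=\int v_b\,gg^T\,\mathrm dF. \tag{1}
$$

Their Algorithm 2, like that of Yang, Biedermann and Tang (2013), alternates between adding the point of steepest descent and reoptimizing the weights. Their main result, Theorem 5, states that its iterates satisfy $\mathrm{EI}(\xi^r,\beta)\to\min_\xi\mathrm{EI}(\xi,\beta)$ when $\mathcal C$ is finite and $\beta$ is given. Schmid, Seufert and Bortz (2024) later obtained convergence rates for such algorithms, including on compact regions, again at a given parameter. If the supplied coefficients are wrong, the limit is optimal for the wrong model. Li and Deng leave this dependence on the coefficients for future work.

Several authors estimate the parameter during the experiment. Asymptotic D-optimality of adaptive designs was studied by Chaudhuri and Mykland (1993), by Pronzato (2010) on finite regions, and by Freise, Gaffke and Schwabe (2021) for GLMs on compact regions. Li and Zhao (2024) proved asymptotic optimality for a wider class of criteria, including trace criteria with a positive definite matrix, on finite sets of experiments. These results give no rate for the efficiency.

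The closest finite-sample result that we know is due to Chaudhuri, Kakade, Netrapalli and Sanghavi (2015). They treat a wider class of likelihood models on a finite pool, under log-likelihood loss. Their relative error contains a term of order $n^{-1/6}$, up to logarithms. Their pilot sample grows as the analogue of $A(\beta)$ becomes ill conditioned, and they ask whether this requirement can be reduced. Fontaine et al. (2021) study the related problem of A-optimal design with finitely many unknown variances. Their constants also depend on conditioning.

This work shows that the conclusion of Li and Deng's theorem holds without knowledge of $\beta$, and measures the cost of not knowing it. We prove:

1. almost sure convergence on every compact region, for every $F$, with expected efficiency loss $O(l/\sqrt n)$ free of conditioning (Theorem 1);
2. a loss of $O(1/n)$ on each finite pool when $A(\beta)$ is nonsingular (Theorem 2);
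3. a finite-sample bound, with leading constant one, on the prediction error that EI approximates (Theorem 3);
4. a lower bound of order $l/\sqrt n$ for all procedures (Theorem 4).

Two ideas are borrowed from the bandit literature. Exploration through a log-determinant barrier is taken from Foster et al. (2020). Induction over stages of doubling length follows Agarwal et al. (2014) and Simchi-Levi and Xu (2022). The additional difficulty here is that the criterion is nonlinear, is unbounded near singular designs, and depends on $\beta$ through both matrices in (1). We handle it with relative error bounds and a moment inequality for nearly optimal designs (Lemma 1).

Section 2 states the assumptions and this inequality. Section 3 treats the search at given coefficients. Section 4 presents the sequential algorithm and its convergence. Section 5 gives examples showing that the rates are sharp, and Section 6 discusses limitations. The proofs are collected in the Appendix.

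## 2 The EI-Optimality Criterion with Unknown Coefficients

We assume the following throughout.

**(A1)** $\mathcal C\subseteq\Omega$ are compact metric spaces, $g$ is continuous, $g(\mathcal C)$ spans $\mathbb R^l$, and $\int gg^T\mathrm dF\neq0$.

**(A2)** $\beta$ belongs to a known compact convex set $\mathcal B$. There is a compact interval $J$ with $b^Tg(x)\in J$ for all $b\in\mathcal B$ and $x\in\Omega$.

**(A3)** Given the past, the law of a response depends only on its linear predictor. On $J$, the function $\mu$ is twice continuously differentiable with $\mu'>0$, the variance $\sigma^2$ is positive and continuously differentiable, and the fourth central moment is bounded.

Logistic, probit and Poisson regression satisfy (A3). The case of given coefficients is $\mathcal B=\{\beta\}$.

The letter $C$ denotes positive constants that **depend only on the response family, the link and $J$**. Its value may change from line to line. By (A3),

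$$
C^{-1}\le w_b,\,v_b\le C,\qquad |w_b/w_{b'}-1|+|v_b/v_{b'}-1|\le C\,|(b-b')^Tg|\qquad(b,b'\in\mathcal B). \tag{2}
$$

To allow a pool smaller than the region, define

$$
\tau=\sup_{c\ne0}\frac{\max_\Omega|c^Tg|}{\max_{\mathcal C}|c^Tg|}\ \ge 1 .
$$

Thus $\tau=1$ if $\mathcal C=\Omega$. Also $\tau=1$ for a first-order model on a cube whenever $\mathcal C$ contains the vertices. By separation, $g(\Omega)\subseteq\tau\operatorname{conv}(\pm g(\mathcal C))$, and hence

$$
\max_\Omega g^TQg\le\tau^2\max_{\mathcal C}g^TQg\qquad(Q\succeq0). \tag{3}
$$

For singular $N\succeq 0$, we interpret $\operatorname{tr}(AN^{-1})$ as $\lim_{t\downarrow0}\operatorname{tr}\{A(N+t\,\mathrm{Id})^{-1}\}$, which may be infinite. This extension is lower semicontinuous, so optimal designs exist. Efficiency is always measured at the true coefficients:

$$
T^*=\min_\xi\mathrm{EI}(\xi,\beta),\qquad \mathrm{Eff}(\xi)=T^*/\mathrm{EI}(\xi,\beta),\qquad L(\xi)=1-\mathrm{Eff}(\xi).
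$$

For nonzero $A\succeq0$, $M\succ0$ and $N\succeq0$, the Cauchy–Schwarz inequality gives

$$
\frac{\operatorname{tr}(AM^{-1})}{\operatorname{tr}(AN^{-1})}\le\frac{\operatorname{tr}(M^{-1}AM^{-1}N)}{\operatorname{tr}(AM^{-1})}, \tag{4}
$$

with equality at $N=M$. In particular, $N\mapsto1/\operatorname{tr}(AN^{-1})$ is increasing, concave and homogeneous of degree one.

When $M=I(\xi,b)$ is nonsingular, define

$$
d(x;\xi,b)=\frac{w_b(x)\,g(x)^TM^{-1}A(b)M^{-1}g(x)}{\mathrm{EI}(\xi,b)},\qquad u(x;\xi,b)=w_b(x)\,g(x)^TM^{-1}g(x).
$$

Their integrals with respect to $\xi$ are $1$ and $l$. We call a nonsingular design $\xi$ *regular* if $d(\cdot\,;\xi,b)\le3$ on $\mathcal C$ for some $b\in\mathcal B$.

**Lemma 1.** *Every regular design satisfies*

$$
\int\{g^TI(\xi,\beta)^{-1}g\}^{3/2}\,\mathrm dF\le C\tau\sqrt l\;T^*.
$$

The criterion itself controls only the mean of the prediction variance under $F$. Lemma 1 controls a higher moment. This will bound the effect of estimating $A(\beta)$ without reference to its eigenvalues.

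## 3 A Penalized Algorithm for Given Coefficients

An estimate that makes some points look uninformative may never be corrected if those points are not observed. To guard against this, fix $b\in\mathcal B$ and $\gamma\ge0$, and consider

$$
\Psi(\xi)=\log\mathrm{EI}(\xi,b)-\gamma\log\det I(\xi,b),
$$

with $\Psi=\infty$ at singular designs. This function is convex. Its derivative in the direction of a point $x$ is $1+\gamma l-s(x)$, where $s=d+\gamma u$.

**Algorithm A.** The inputs are $b$, $\gamma$, a tolerance $\epsilon\in(0,1]$ with $\gamma l\le\epsilon$, and a finite set $\mathcal X\subseteq\mathcal C$ such that $g(\mathcal X)$ spans $\mathbb R^l$.

1. Let $\xi$ minimize $\Psi$ over designs on $\mathcal X$.
2. Check whether
$$
\max_{x\in\mathcal C}\{d(x;\xi,b)+\gamma u(x;\xi,b)\}\le1+2\epsilon. \tag{5}
$$
If not, add a maximizing point to $\mathcal X$ and return to Step 1.
3. Return a design that has the same matrix $I(\xi,b)$ and uses at most $\nu=l(l+1)/2+1$ of the support points of $\xi$.

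Step 3 is possible by Carathéodory's theorem. As in Li and Deng's convergence proof, the weights in Step 1 are exactly optimal. All ties are broken by fixed measurable rules.

**Lemma 2.** *Suppose that $\gamma>0$ or $A(b)\succ0$. Then Algorithm A stops, and its output is a regular design with*

$$
\mathrm{EI}(\xi,b)\le(1+2\epsilon)\min_{\xi'}\mathrm{EI}(\xi',b).
$$

*If $\gamma>0$, it adds at most $36(\omega_0+9/\epsilon)/\gamma$ points, where $\omega_0$ is the value of $\Psi-\inf\Psi$ at the first iterate.*

For $\gamma=0$, Steps 1 and 2 are Li and Deng's iteration, and Lemma 2 recovers their theorem for positive definite $A$. The proof is a Frank–Wolfe step estimate of the kind used by Khachiyan (1996) and Zhao and Freund (2023).

## 4 Proposed Sequential Algorithm for Unknown Coefficients

### 4.1 The Algorithm

Set

$$
n_k=2^kl^2,\qquad \gamma_k=n_k^{-1/2},\qquad \epsilon_k=l\gamma_k=2^{-k/2},
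$$

and let $\chi$ be an antiderivative of $\mu$.

**Algorithm B.** Choose any $b_1\in\mathcal B$. For $k=1,2,\dots$, do the following.

1. Run Algorithm A with $(b_k,\gamma_k,\epsilon_k)$. Start from the support of $\xi_{k-1}$, or from any spanning set if $k=1$. Call the output $\xi_k=\{(x_i,\lambda_i)\}$.
2. Perform $n_k+2\nu$ runs, in pairs. Assign each pair to a support point that minimizes $N_i/\lambda_i$, where $N_i$ counts the pairs already performed at $x_i$ in this stage.
3. With $\bar Y_i$ the mean response at $x_i$ in this stage, compute
$$
b_{k+1}=\operatorname*{argmin}_{b\in\mathcal B}\sum_i\lambda_i\{\chi(b^Tg(x_i))-\bar Y_i\,b^Tg(x_i)\}. \tag{6}
$$

For a canonical link, (6) is a weighted maximum likelihood estimate. The algorithm needs neither the final sample size nor the constants $C$ and $\tau$. We write $\xi^{(n)}$ for the exact design formed by its first $n$ runs.

**Lemma 3.** *Let $\xi=\{(x_i,\lambda_i)\}$ be a fixed nonsingular design, and let $a>0$. Suppose $\hat b$ is computed by (6) from independent responses, at least $a\lambda_i$ of them at each $x_i$. Then*

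$$
\mathbb E\Big[\int\{(\hat b-\beta)^Tg\}^2\,\mathrm d\xi\Big]^2\le C(l/a)^2 .
$$

Let $n\ge l^2$, and suppose run $n$ belongs to stage $K$. If stage $k\le K$ has completed $j_k$ pairs by then, put $a_k=2(j_k-\nu)_+$ and $a=\sum_{k\le K}a_k$. These numbers are not random. Moreover $a_k\le n_k$, with equality for a completed stage.

**Lemma 4.** *In stage $k$, the numbers of completed pairs satisfy $2N_i\ge a_k\lambda_i$. Also $n_K\le2n$, $\ 0\le n-a\le5l^2K\le10\,l\sqrt n$, and*

$$
L(\xi^{(n)})\le\frac{10\,l}{\sqrt n}+\frac1n\sum_{k\le K}n_kL(\xi_k). \tag{7}
$$

### 4.2 Convergence Properties

**Theorem 1 (Convergence of Algorithm B).** *Under (A1)–(A3), the following hold for every $\beta\in\mathcal B$.*

*(a) With probability one,*

$$
\lim_{k\to\infty}\mathrm{EI}(\xi_k,\beta)=\lim_{n\to\infty}\mathrm{EI}(\xi^{(n)},\beta)=\min_\xi\mathrm{EI}(\xi,\beta).
$$

*(b) For every $n\ge1$,*

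$$
\mathbb E\,\mathrm{Eff}(\xi^{(n)})\ge1-C\tau\frac{l}{\sqrt n}.
$$

*(c) After the first stage, the calls to Algorithm A made up to run $n$ add at most $Cn/l$ points in total.*

The matrix $A(\beta)$ may be singular, so prediction at a single point is covered. The proof uses only that $v$ is positive and Lipschitz on $J$. It therefore applies with $v$ replaced by $w$, which gives the design criterion of Chaudhuri et al. (2015). For the models considered here, the conditioning in their question need not affect the efficiency of the design.

When $A(\beta)$ is nonsingular, the penalty can be dropped and a faster rate is available on finite pools. The constant then depends on the problem.

**Theorem 2.** *Suppose $A(\beta)\succ0$. Run Algorithm B either as stated, or with $\gamma_k$ replaced by $0$ and $\epsilon_k$ unchanged. Then Theorem 1(a) holds. If $\mathcal C$ is finite, there is a constant $C'$, depending on the problem but not on $n$, such that*

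$$
\mathbb E\,\mathrm{Eff}(\xi^{(n)})\ge1-C'/n .
$$

The quantity $nL(\xi^{(n)})$ is the number of runs lost relative to an experimenter who knows $\beta$. Theorem 2 says that its expectation stays bounded. The optimal design need not be unique, and equality in the equivalence theorem may hold at points of zero weight.

Li and Deng also prove their theorem for $\Phi_p$-optimality. Let $H$ be a fixed $l\times q$ matrix of rank $q$, and let $\Phi_p(\xi,b)=\varphi_p(H^TI(\xi,b)^{-1}H)$. Here $\varphi_p(\Gamma)=(q^{-1}\operatorname{tr}\Gamma^p)^{1/p}$ for $0<p<\infty$, and $\varphi_0(\Gamma)=(\det\Gamma)^{1/q}$.

**Proposition 1.** *Replace $\mathrm{EI}$ by $\Phi_p$ and $d$ by the corresponding sensitivity function in both algorithms. Then Theorem 1(a) and (b) hold for $\Phi_p$, without the factor $\tau$ and with $C$ depending also on $p$.*

### 4.3 The Prediction Error

The EI criterion comes from a linearization of the integrated squared prediction error. We now bound that error directly, using the classical device of a one-step estimator with sample splitting (Schick, 1986).

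Consider each stage with $a_k>0$. For $j=1,2$, let $\bar Y_i^{(j)}$ be the mean of the $j$th members of its completed pairs at $x_i$. Let $\eta_i^{(j)}$ be the fitted linear predictor at $x_i$ when (6) is applied to these means. Define

$$
y_i=\frac12\sum_{j=1}^2\Big\{\eta_i^{(j)}+\frac{\bar Y_i^{(3-j)}-\mu(\eta_i^{(j)})}{\mu'(\eta_i^{(j)})}\Big\},\qquad
\tilde\beta_k=I(\xi_k,b_k)^{-1}\sum_i\lambda_iw_{b_k}(x_i)g(x_i)y_i ,
$$

and put $\tilde\beta=\sum_k(a_k/a)\tilde\beta_k$. The predictor is $\tilde\mu(x)=\mu(\Pi_J\tilde\beta^Tg(x))$, where $\Pi_J$ is the projection onto $J$.

**Theorem 3.** *Under (A1)–(A3), for $n\ge400\,l^2$,*

$$
\mathbb E\int\{\tilde\mu(x)-\mu(\beta^Tg(x))\}^2\,\mathrm dF(x)\le\frac{T^*}{n}\Big\{1+C\tau\frac{l}{\sqrt n}\log\frac n{l^2}\Big\}.
$$

## 5 Examples

*Example 1.* Consider logistic regression with $g(x)=(1,x^T)^T$ on $\Omega=[-1,1]^{l-1}$, where $l\ge3$. Take $\mathcal C=\{-1,1\}^{l-1}$ and $\mathcal B=\{b:\|b\|_1\le3/2\}$, and let $F$ be the unit mass at the centre. Here $\tau=1$ and $J=[-3/2,3/2]$, so the constant in Theorem 1 is absolute.

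**Theorem 4.** *There is an absolute constant $c>0$ with the following property. In Example 1, let any procedure choose $n\ge l^2$ runs adaptively and then output a design $\hat\xi$ on $\mathcal C$. Then*

$$
\inf_{\beta\in\mathcal B}\mathbb E_\beta\,\mathrm{Eff}(\hat\xi)\le1-c\,\frac l{\sqrt n}.
$$

*For each $l$ and $n$, the same holds for some $F$ of full support.*

Thus the minimax efficiency loss has order exactly $l/\sqrt n$. The lower bound holds even if the output design need not be the one that was run. Its proof uses Assouad's method, as in hypercube lower bounds for linear bandits (Lattimore and Szepesvári, 2020, Chapter 24).

*Example 2.* Consider Poisson regression with $g(x)=x$, where $\Omega=\mathcal C$ consists of the two coordinate vectors of $\mathbb R^2$ and $F$ is uniform. The optimal weight of the first point is $\lambda^*=1/(1+e^{(\beta_2-\beta_1)/2})$. A design with weight $\lambda$ there has

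$$
\frac1{\mathrm{Eff}}=1+\frac{(\lambda-\lambda^*)^2}{\lambda(1-\lambda)},
$$

so its loss is at least $\frac45(\lambda-\lambda^*)^2$.

Under $\beta=(0,0)$ and $\beta=(n^{-1/2},0)$, the values of $\lambda^*$ differ by at least $n^{-1/2}/10$. The Kullback–Leibler divergence of any $n$ adaptive runs is at most $n(e^{1/\sqrt n}-1-1/\sqrt n)\le1$, so the total variation distance is at most $2^{-1/2}$. Every procedure therefore has expected loss at least a constant times $1/n$ at one of these two values. The order in Theorem 2 cannot be improved uniformly over a neighbourhood of $\beta=0$.

## 6 Discussion

Convergence to the locally EI-optimal design does not require the coefficients to be known. With a small determinant penalty, the point-adding algorithm attains the minimax rate in both the number of runs and the number of coefficients.

Some limitations remain. A bound on the linear predictor must be known, and for logistic or Poisson regression the constant $C$ can grow exponentially with that bound. Theorem 1(c) counts iterations, not the cost of maximizing over $\mathcal C$, which can be high when there are many factors. Finally, we do not know whether the logarithm in Theorem 3 is needed, and Theorem 4 concerns design efficiency rather than the remainder in that theorem.

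## Appendix

By (2), changing $b$ within $\mathcal B$ changes $I(\xi,b)$, $A(b)$ and $\mathrm{EI}(\xi,b)$ by at most a factor $C$, in the Loewner order for matrices. We use this without further comment.

### Proof of Lemma 1

Choose $b$ with $d(\cdot\,;\xi,b)\le3$ on $\mathcal C$, and let $T=\mathrm{EI}(\xi,b)$. By (4), $T\le3\min_{\xi'}\mathrm{EI}(\xi',b)\le CT^*$.

Put $z(x)=I(\xi,b)^{-1/2}g(x)$ and $B=\int v_b\,zz^T\mathrm dF$, so that $\operatorname{tr}B=T$. On $\mathcal C$ we have $z^TBz=Td/w_b\le CT$. By (3), $z^TBz\le C\tau^2T$ on $\Omega$.

For $t>0$, let

$$
B_t=\int_{\|z\|^2>t}v_b\,zz^T\,\mathrm dF,\qquad \theta(t)=\operatorname{tr}B_t.
$$

Since $0\preceq B_t\preceq B$,

$$
\frac{\theta(t)^2}{l}\le\operatorname{tr}B_t^2\le\operatorname{tr}(B_tB)=\int_{\|z\|^2>t}v_b\,z^TBz\,\mathrm dF\le C\tau^2T\,\frac{\theta(t)}t .
$$

Hence $\theta(t)\le T\min(1,C\tau^2l/t)$. By Fubini's theorem,

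$$
\int v_b\|z\|^3\,\mathrm dF=\int_0^\infty\frac{\theta(t)}{2\sqrt t}\,\mathrm dt\le C\tau\sqrt l\,T .
$$

The claim follows from $v_b\ge C^{-1}$ and $g^TI(\xi,\beta)^{-1}g\le C\|z\|^2$. ∎

### Proof of Lemma 2

Under either hypothesis, $\Psi$ tends to infinity as the information matrix approaches a singular one. So Step 1 has a nonsingular solution.

There is a constant $\kappa$ such that $u\le\kappa s$ at every iterate. If $\gamma>0$, take $\kappa=1/\gamma$. If $\gamma=0$, such a constant exists because the eigenvalues of $M^{-1/2}A(b)M^{-1/2}$ are bounded away from zero and $\mathrm{EI}(\xi,b)$ does not increase.

Suppose (5) fails, and let $x$ be the added point. Put $G=s(x)-1-\gamma l$ and $\omega=\Psi(\xi)-\inf\Psi$. Then $G>\epsilon$, and $G\ge\omega$ by convexity. Let

$$
G_1=\min(G,1),\qquad s_1=1+\gamma l+G_1\le\min\{s(x),3\}.
$$

Form $\xi'$ by adding mass $\alpha$ at $x$ and dividing all weights by $1+\alpha$. The rank-one update formulas give, with $d,u,s$ evaluated at $x$,

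$$
\begin{aligned}
\Psi(\xi')-\Psi(\xi)&=(1+\gamma l)\log(1+\alpha)+\log\Big(1-\frac{\alpha d}{1+\alpha u}\Big)-\gamma\log(1+\alpha u)\\
&\le\alpha\Big(1+\gamma l-\frac s{1+\alpha u}\Big).
\end{aligned}
$$

For $\alpha=G_1/(18\kappa)$,

$$
\frac s{1+\alpha u}\ge\frac s{1+G_1s/18}\ge\frac{s_1}{1+G_1s_1/18}\ge s_1-\frac{G_1}2 .
$$

Reoptimizing the weights does at least as well as $\xi'$. Each iteration therefore reduces $\omega$ by at least $G_1^2/(36\kappa)$.

It follows that at most $36\kappa\omega_0$ iterations start with $\omega>1$, and at most $36\kappa/\epsilon$ start with $\omega\le\epsilon$. For each integer $j\ge0$ with $2^{-j}>\epsilon$, at most $144\kappa2^j$ start with $\omega\in(2^{-j-1},2^{-j}]$. The total is at most $36\kappa(\omega_0+9/\epsilon)$.

At termination $d\le1+2\epsilon\le3$, so the output is regular. By (4), for every design $\xi'$,

$$
\mathrm{EI}(\xi,b)/\mathrm{EI}(\xi',b)\le\int d(\cdot\,;\xi,b)\,\mathrm d\xi'\le1+2\epsilon. \qquad ∎
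$$

### Proof of Lemma 3

The response errors $\varepsilon_t$ are independent and centred, and their kurtosis is bounded by (A3). Expanding the fourth power shows that, for fixed vectors $h_t$,

$$
\mathbb E\Big\|\sum_t\varepsilon_th_t\Big\|^4\le C\Big(\mathbb E\Big\|\sum_t\varepsilon_th_t\Big\|^2\Big)^2. \tag{8}
$$

Write $g_i=g(x_i)$, $\eta_i=\beta^Tg_i$, $\hat\eta_i=\hat b^Tg_i$ and $\bar\varepsilon_i=\bar Y_i-\mu(\eta_i)$. Put

$$
N=\sum_i\lambda_ig_ig_i^T,\qquad Z^2=\sum_i\lambda_i(\hat\eta_i-\eta_i)^2,\qquad S=N^{-1/2}\sum_i\lambda_i\bar\varepsilon_ig_i .
$$

The derivative of the objective in (6) at $\hat b$, in the direction of $\beta$, is nonnegative. Thus

$$
C^{-1}Z^2\le\sum_i\lambda_i\{\mu(\hat\eta_i)-\mu(\eta_i)\}(\hat\eta_i-\eta_i)\le\sum_i\lambda_i\bar\varepsilon_i(\hat\eta_i-\eta_i)\le\|S\|Z .
$$

So $Z\le C\|S\|$. Also $\mathbb E\|S\|^2\le(C/a)\sum_i\lambda_ig_i^TN^{-1}g_i=Cl/a$. Now apply (8). ∎

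### Proof of Lemma 4

Step 2 is a sequential form of the rounding rule of Pukelsheim and Rieder (1992). Let $r=\min_iN_i/\lambda_i$, which does not decrease during a stage. When $x_i$ last received a pair, $(N_i-1)/\lambda_i$ was the minimum ratio. Hence $N_i\le r\lambda_i+1$ for all $i$. Summing gives $r\ge j_k-\nu$, which proves $2N_i\ge a_k\lambda_i$.

If $K=1$, then $n_K=2l^2\le2n$. Otherwise $n_K=2n_{K-1}\le2n$. Therefore $K\le1+\log_2(n/l^2)\le2\sqrt n/l$. Each stage contributes between $0$ and $2\nu+1\le5l^2$ to $n-a$.

Finally, $nI(\xi^{(n)},\beta)\succeq\sum_ka_kI(\xi_k,\beta)$. Efficiency is an increasing, concave and homogeneous function of the information matrix, so

$$
n\,\mathrm{Eff}(\xi^{(n)})\ge\sum_ka_k\mathrm{Eff}(\xi_k)\ge a-\sum_{k\le K}n_kL(\xi_k).
$$

This gives (7). ∎

### Proof of Theorem 1

Write $A=A(\beta)$, $A_k=A(b_k)$, $w_k=w_{b_k}$, $M_k=I(\xi_k,b_k)$, $d_k=d(\cdot\,;\xi_k,b_k)$ and $T_k=\mathrm{EI}(\xi_k,b_k)$. By Lemma 2, $\xi_k$ is regular and $t_k:=T_k/T^*\le C$. Define

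$$
\Sigma_k=M_k^{-1}\Big(\int\frac{w_k^2}{w_\beta}\,gg^T\,\mathrm d\xi_k\Big)M_k^{-1},\qquad L_k=\frac{\operatorname{tr}(A\Sigma_k)}{T^*}-1 .
$$

We have $I(\xi_k,\beta)^{-1}\preceq\Sigma_k\preceq CI(\xi_k,\beta)^{-1}$, where the first inequality is the Gauss–Markov theorem. Hence $0\le L(\xi_k)\le L_k\le C$. Our main task is to prove

$$
\mathbb EL_k\le C\tau\epsilon_k. \tag{9}
$$

For any design $\xi$, put

$$
P_k(\xi)=\gamma_k\operatorname{tr}\{M_k^{-1}I(\xi,\beta)\}.
$$

By (5), $0\le P_k(\xi)\le C$. For $k\ge2$, put

$$
e_k(x)=|(b_k-\beta)^Tg(x)|,\qquad Z_k^2=(b_k-\beta)^TM_{k-1}(b_k-\beta),\qquad \delta_k=\tau\Big(\epsilon_{k-1}+\frac{Z_k^2}{\gamma_{k-1}}\Big).
$$

The sites of a stage are determined by the earlier stages. We may thus apply Lemma 3 conditionally, with the allocation bound of Lemma 4. This gives $\mathbb EZ_k^2\le Cl/n_{k-1}$, and so

$$
\mathbb E\delta_k\le C\tau\epsilon_k. \tag{10}
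$$

The inequalities in Steps 1–3 hold for every realization of the data and every $k\ge2$.

*Step 1: the effect of estimation.* We have $e_k\le Z_k(g^TM_{k-1}^{-1}g)^{1/2}$. By the Cauchy–Schwarz inequality, for every design $\xi$,

$$
\int e_k\,\mathrm d\xi\le C\sqrt{\delta_kP_{k-1}(\xi)}. \tag{11}
$$

If $\xi$ is regular, apply Hölder's inequality and then Lemma 1 to both $\xi_{k-1}$ and $\xi$:

$$
\begin{aligned}
\int e_k\,g^TI(\xi,\beta)^{-1}g\,\mathrm dF
&\le Z_k\Big[\int(g^TM_{k-1}^{-1}g)^{3/2}\mathrm dF\Big]^{1/3}\Big[\int\{g^TI(\xi,\beta)^{-1}g\}^{3/2}\mathrm dF\Big]^{2/3}\\
&\le C\tau Z_k\sqrt l\,T^*\le C\delta_kT^* .
\end{aligned}
$$

The last inequality uses $Z_k^2l=(Z_k^2/\gamma_{k-1})\epsilon_{k-1}$. By (2), it follows that

$$
|\operatorname{tr}\{(A_k-A)\Sigma\}|\le C\delta_kT^* \tag{12}
$$

for $\Sigma=I(\xi,\beta)^{-1}$ with $\xi$ regular, and also for $\Sigma=\Sigma_k$.

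*Step 2: two comparisons.* Multiply the pointwise bound (5) by $w_\beta/w_k$, and integrate against a regular design $\xi$. This gives

$$
\frac{\operatorname{tr}\{M_k^{-1}A_kM_k^{-1}I(\xi,\beta)\}}{T_k}+P_k(\xi)\le1+2\epsilon_k+C\int e_k\,\mathrm d\xi .
$$

By (4) and (12), the first term is at least

$$
\frac{T_k}{\operatorname{tr}\{A_kI(\xi,\beta)^{-1}\}}\ge\frac{t_k\mathrm{Eff}(\xi)}{1+C\delta_k}\ge t_k\mathrm{Eff}(\xi)-C\delta_k .
$$

Next, $\int d_k\,\mathrm d\xi_k=1$ and $d_k\le3$, so

$$
\operatorname{tr}(A_k\Sigma_k)=T_k\int\frac{w_k}{w_\beta}\,d_k\,\mathrm d\xi_k\le T_k\Big(1+C\int e_k\,\mathrm d\xi_k\Big). \tag{13}
$$

Together with (12), this gives $1+L_k\le t_k+C\delta_k+C\int e_k\,\mathrm d\xi_k$.

Now use (11) and the inequality $C\sqrt{\delta P}\le C^2\delta+P/4$. For one constant $C_1$, with the same dependence as $C$, we obtain

$$
t_k\{1-L(\xi)\}+P_k(\xi)\le1+C_1\delta_k+\tfrac14P_{k-1}(\xi)\qquad(\xi\text{ regular}), \tag{14}
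$$

$$
1+L_k\le t_k+C_1\delta_k+\tfrac14P_{k-1}(\xi_k). \tag{15}
$$

*Step 3: a recursion.* Define

$$
R_k=\sup_{\xi\text{ regular}}\{P_k(\xi)-2L(\xi)\}_+,\qquad D_k=C_1\delta_k+\tfrac14R_{k-1}.
$$

Then $R_1\le C$. Substituting $P_{k-1}\le2L+R_{k-1}$ and $L(\xi_k)\le L_k$ into (14) and (15) gives

$$
t_k\{1-L(\xi)\}+P_k(\xi)\le1+\tfrac12L(\xi)+D_k,\qquad 1+\tfrac12L_k\le t_k+D_k. \tag{16}
$$

Lemma 2 with $b=\beta$ supplies regular designs with $L(\xi)$ arbitrarily small. The first inequality in (16) therefore gives $t_k\le1+D_k$. The second then gives

$$
L_k\le4D_k,\qquad t_k\ge1-D_k.
$$

Inserting the lower bound on $t_k$ into the first inequality yields $P_k(\xi)\le\frac32L(\xi)+2D_k$ for every regular $\xi$. Hence

$$
R_k\le2D_k=2C_1\delta_k+\tfrac12R_{k-1}.
$$

*Step 4: conclusion.* Iterate this recursion and use (10). Since $1/2<2^{-1/2}$,

$$
\mathbb ER_k\le C2^{-k}+C\tau\sum_{j=2}^k2^{-(k-j)}2^{-j/2}\le C\tau2^{-k/2}.
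$$

With $L_k\le4D_k$ and $L_1\le C$, this proves (9).

By (9), $\sum_k\mathbb EL_k<\infty$, so $L_k\to0$ almost surely. Since $\sum_{k\le K}n_k\le4n$, inequality (7) then gives $L(\xi^{(n)})\to0$ almost surely. This proves (a).

For $n\ge l^2$,

$$
\sum_{k\le K}n_k\,\mathbb EL_k\le C\tau l\sum_{k\le K}\sqrt{n_k}\le C\tau l\sqrt n ,
$$

and (b) follows from (7). For $n<l^2$, (b) is trivial.

For (c), consider a stage $k\ge2$ and any nonsingular design $\xi$. We have $\log\mathrm{EI}(\xi_{k-1},b_k)-\log\mathrm{EI}(\xi,b_k)\le C$. Also

$$
\gamma_k\log\frac{\det I(\xi,b_k)}{\det I(\xi_{k-1},b_k)}\le\gamma_k\operatorname{tr}\{I(\xi_{k-1},b_k)^{-1}I(\xi,b_k)\}\le CP_{k-1}(\xi)\le C .
$$

Thus $\omega_0\le C$ in this call of Algorithm A. By Lemma 2, it adds at most $C/(\gamma_k\epsilon_k)=Cn_k/l$ points. Summing over $2\le k\le K$ proves (c). ∎

### Proof of Theorem 2

In this proof, $c'$ and $C'$ are positive constants that may depend on the whole problem.

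With or without the penalty, Lemma 2 gives $T_k\le CT^*$. Since $A(\beta)\succ0$, this implies $M_k\succeq c'\mathrm{Id}$. Put $\rho_k=\|b_k-\beta\|+\epsilon_k$. Lemma 3 gives

$$
\mathbb E\rho_k^4\le C'/n_k^2. \tag{17}
$$

By (2) and Lemma 2, $\mathrm{EI}(\xi_k,\beta)\le T^*(1+C'\rho_k)$. Since $\rho_k\to0$ almost surely, the first assertion follows using (7).

Now let $\mathcal C$ be finite, and identify designs with their weight vectors. For small $c'$, the compact convex set $\Lambda=\{\xi:I(\xi,\beta)\succeq c'\mathrm{Id}\}$ contains every $\xi_k$ and every optimal design.

The second derivative of $\operatorname{tr}(AM^{-1})$ in a symmetric direction $E\ne0$ is $2\operatorname{tr}(AM^{-1}EM^{-1}EM^{-1})>0$. Hence the optimal information matrix $M^*$ is unique. Moreover, $f=\log\mathrm{EI}(\cdot,\beta)$ satisfies

$$
f(\xi)-\log T^*\ge c'\|I(\xi,\beta)-M^*\|^2\qquad(\xi\in\Lambda). \tag{18}
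$$

Let $d^*$ be the function $d$ at $M^*$ and $\beta$, and let $S=\{x\in\mathcal C:d^*(x)=1\}$. The linear term in the expansion of $\mathrm{EI}(\xi,\beta)$ about $M^*$ is $T^*\int(1-d^*)\,\mathrm d\xi\le T^*\xi(\mathcal C\setminus S)$. Therefore every design satisfies

$$
L(\xi)\le C'\{\xi(\mathcal C\setminus S)+\|I(\xi,\beta)-M^*\|^2\}. \tag{19}
$$

Near $M^*$ this is Taylor's theorem, and elsewhere it follows from $L\le1$.

There is a nonrandom $\rho_0>0$ such that $\rho_k\le\rho_0$ implies two facts about the support $X$ of $\xi_k$.

- *$X$ carries an optimal design.* There are finitely many subsets of $\mathcal C$. On those carrying no optimal design, the efficiency is bounded away from one, whereas $L(\xi_k)\le C'\rho_k$.
- *$X\subseteq S$.* Optimality of the weights gives $s=1+\gamma l$ on $X$, where $\gamma\in\{0,\gamma_k\}$ is the penalty used and $\gamma l\le\rho_k$. By (18) and (2), $s$ tends uniformly to $d^*$ as $\rho_k\to0$.

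Suppose $\rho_k\le\rho_0$. Hoffman's (1952) theorem bounds the distance to a nonempty polyhedron by a constant times the violation of its constraints. Applied to each of the finitely many possible sets $X$, it provides an optimal design $\xi^*$ on $X$ with

$$
\|\xi_k-\xi^*\|\le C'\|I(\xi_k,\beta)-M^*\|.
$$

Let $\Psi_k$ be the objective in stage $k$. The partial derivatives of $\Psi_k-f$ are at most $C'\rho_k$ in absolute value on $\Lambda$. Also $\Psi_k(\xi_k)\le\Psi_k(\xi^*)$. By (18),

$$
c'\|I(\xi_k,\beta)-M^*\|^2\le f(\xi_k)-f(\xi^*)\le C'\rho_k\|\xi_k-\xi^*\| .
$$

Thus $\|I(\xi_k,\beta)-M^*\|\le C'\rho_k$. After enlarging $C'$, this holds also when $\rho_k>\rho_0$.

By Lemma 4, $n\xi^{(n)}-\sum_ka_k\xi_k$ is a nonnegative measure of mass at most $5l^2K$. Minkowski's inequality and (17) give

$$
\big(\mathbb E\|I(\xi^{(n)},\beta)-M^*\|^2\big)^{1/2}\le\frac{C'}n\Big(K+\sum_{k\le K}\sqrt{n_k}\Big)\le\frac{C'}{\sqrt n}.
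$$

Markov's inequality and (17) give

$$
\mathbb E\,\xi^{(n)}(\mathcal C\setminus S)\le\frac1n\sum_{k\ge1}(n_k+2\nu)\,\mathbb P(\rho_k>\rho_0)\le\frac{C'}n .
$$

Substitution into (19) proves the bound for $n\ge l^2$. Smaller $n$ are covered by enlarging $C'$. ∎

### Proof of Proposition 1

As a function of the information matrix, $1/\Phi_p$ is increasing, concave and homogeneous (Pukelsheim, 2006, Chapters 3, 5 and 6). Hence (4) is replaced by

$$
\Phi_p(M)/\Phi_p(N)\le\operatorname{tr}(QN),\qquad Q=-\nabla\log\Phi_p(M).
$$

With $\Gamma=H^TM^{-1}H$ and $h=\sqrt{w_b}\,H^TM^{-1}g$, the sensitivity function is

$$
d=w_b\,g^TQg=h^T\Gamma^{p-1}h/\operatorname{tr}\Gamma^p.
$$

Algorithm A still stops when $\gamma>0$. Indeed, $\Psi$ does not increase, so the information matrices stay in a compact set of positive definite matrices. On this set, $s$ is uniformly continuous in $(x,M)$. A point has $s>1+2\epsilon$ when it is added, and $s\le1+\gamma l\le1+\epsilon$ at every later iterate. The information matrices of distinct iterates are therefore uniformly separated, so there are finitely many. The efficiency bound of Lemma 2 follows as before.

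In the proof of Theorem 1, set $\tau=1$ in $\delta_k$ and define $L_k=\varphi_p(H^T\Sigma_kH)/T^*-1$. Since $H$ is known, Lemma 1 and (12) are not needed. It remains only to replace (13).

Evaluate $h$ and $\Gamma$ at $(\xi_k,b_k)$, and put $r=w_k/w_\beta$ and $\bar p=\max(p,1)$. Then $\Gamma=\int hh^T\mathrm d\xi_k$ and $H^T\Sigma_kH=\int r\,hh^T\mathrm d\xi_k$. We claim that

$$
\varphi_p(H^T\Sigma_kH)\le T_k\Big(\int r^{\bar p}d_k\,\mathrm d\xi_k\Big)^{1/\bar p}. \tag{20}
$$

For $p\le1$, this is the tangent inequality at $\Gamma$ for the concave homogeneous function $\varphi_p$.

For $p>1$, let $X$ have rows $\sqrt{\lambda_i}\,h(x_i)^T$, and let $D=\operatorname{diag}(r(x_i))$. The Lieb–Thirring (1976) inequality states that $\operatorname{tr}(D^{1/2}BD^{1/2})^p\le\operatorname{tr}(D^pB^p)$ for $B,D\succeq0$ and $p\ge1$. Taking $B=XX^T$ and using $(XX^T)^p=X\Gamma^{p-1}X^T$ gives (20).

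Since $r^{\bar p}\le1+Ce_k$ and $d_k\le3$, the right side of (20) is at most $T_k(1+C\int e_k\,\mathrm d\xi_k)$. Thus (14) and (15) hold, and the rest of the proof of (a) and (b) is unchanged. ∎

### Proof of Theorem 3

We keep the notation of the proof of Theorem 1 and write $\|y\|_A^2=y^TAy$. By Lemma 4, $a\ge n-10\,l\sqrt n\ge n/2$.

Fix a stage with $a_k>0$, and put $h_i=w_k(x_i)M_k^{-1}g(x_i)$. Then $\sum_i\lambda_ih_ig(x_i)^T=\mathrm{Id}$, and

$$
\|h_i\|_A^2\le CT_kd_k(x_i)\le CT^*.
$$

Let $\eta_i=\beta^Tg(x_i)$ and $\varepsilon_i^{(j)}=\bar Y_i^{(j)}-\mu(\eta_i)$. Taylor's theorem gives $\tilde\beta_k-\beta=U_k+W_k$, where

$$
U_k=\sum_i\lambda_ih_i\frac{\varepsilon_i^{(1)}+\varepsilon_i^{(2)}}{2\mu'(\eta_i)},\qquad
W_k=\frac12\sum_{j=1}^2\sum_i\lambda_ih_i\{\varepsilon_i^{(3-j)}r_i^{(j)}+\tilde r_i^{(j)}\}.
$$

Given the earlier stages, $r_i^{(j)}$ and $\tilde r_i^{(j)}$ depend only on the $j$th half of the stage. They satisfy

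$$
|r_i^{(j)}|\le C|\eta_i^{(j)}-\eta_i|,\qquad |\tilde r_i^{(j)}|\le C(\eta_i^{(j)}-\eta_i)^2 .
$$

Put $U=\sum_k(a_k/a)U_k$ and $W=\sum_k(a_k/a)W_k$, so that $\tilde\beta-\beta=U+W$.

*The leading term.* Given the earlier stages, $U_k$ is centred and has covariance at most $\Sigma_k/a_k$, by Lemma 4. The $U_k$ are therefore uncorrelated. By (9),

$$
\mathbb E\|U\|_A^2\le\frac{T^*}{a^2}\sum_ka_k(1+\mathbb EL_k)\le\frac{T^*}n\Big(1+C\tau\frac l{\sqrt n}\Big). \tag{21}
$$

By (8), the conditional third absolute moment of $g^TU_k$ is at most $C(g^T\Sigma_kg/a_k)^{3/2}$. Lemma 1 then gives $\mathbb E\int|g^TU_k|^3\mathrm dF\le C\tau\sqrt l\,T^*a_k^{-3/2}$. Minkowski's inequality and $\sum_k\sqrt{a_k}\le C\sqrt n$ yield

$$
\mathbb E\int|g^TU|^3\,\mathrm dF\le C\tau\sqrt l\,T^*n^{-3/2}. \tag{22}
$$

*The remainder.* Put $Q_j=\sum_i\lambda_i(\eta_i^{(j)}-\eta_i)^2$. By Lemma 3, $\mathbb EQ_j^2\le C(l/a_k)^2$. Conditioning on the earlier stages and on the $j$th half gives

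$$
\mathbb E\Big\|\sum_i\lambda_ih_i\varepsilon_i^{(3-j)}r_i^{(j)}\Big\|_A^2\le\frac{CT^*}{a_k}\,\mathbb EQ_j\le\frac{CT^*l}{a_k^2}.
$$

By the triangle inequality, $\|\sum_i\lambda_ih_i\tilde r_i^{(j)}\|_A\le C\sqrt{T^*}\,Q_j$. Hence $\mathbb E\|W_k\|_A^2\le CT^*l^2/a_k^2$, and

$$
(\mathbb E\|W\|_A^2)^{1/2}\le C\sqrt{T^*}\,lK/n. \tag{23}
$$

*Combining the bounds.* The function $\mu\circ\Pi_J$ is Lipschitz. By the mean value theorem, for $\eta\in J$ and real $y$,

$$
\{\mu(\Pi_J(\eta+y))-\mu(\eta)\}^2\le v(\eta)y^2+C|y|^3 .
$$

The square root of the prediction error is therefore at most

$$
\Big(\mathbb E\|U\|_A^2+C\,\mathbb E\int|g^TU|^3\mathrm dF\Big)^{1/2}+C(\mathbb E\|W\|_A^2)^{1/2}.
$$

Insert (21)–(23) and square. Since $lK/\sqrt n\le2$ and $\tau\ge1$, the result is at most $(T^*/n)(1+C\tau lK/\sqrt n)$. Finally, $K\le C\log(n/l^2)$. ∎

### Proof of Theorem 4

Let $m=l-2$ and $\Delta=1/(2\sqrt n)$, so that $m\Delta\le1/2$. Consider the coefficient vectors $\beta=(0,1,\theta^T)^T\in\mathcal B$ with $\theta\in\{-\Delta,\Delta\}^m$.

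For $x\in\mathcal C$, put $z_j=x_1x_{j+1}$ for $j=1,\dots,m$. The linear predictor is $x_1(1+\theta^Tz)$. The logistic weight $w$ is even, so $w_\beta(x)=w(1+\theta^Tz)$.

The only nonzero entry of $A(\beta)$ is $A_{11}=1/16$. Since $(M^{-1})_{11}\ge1/M_{11}$,

$$
\mathrm{EI}(\xi,\beta)\ge\Big\{16\int w(1+\theta^Tz)\,\mathrm d\xi\Big\}^{-1}.
$$

Equality holds for a design with equal weights on $x$ and $-x$. The function $w$ is decreasing on $[1/2,3/2]$, so $T^*=\{16\,w(1-m\Delta)\}^{-1}$. Its derivative is bounded away from zero on that interval. Hence, for an absolute constant $c_1>0$,

$$
L(\xi)\ge c_1\int(m\Delta+\theta^Tz)\,\mathrm d\xi=2c_1\Delta\sum_{j=1}^m\xi\{z_j=\operatorname{sign}\theta_j\}. \tag{24}
$$

Suppose $\theta$ and $\theta'$ differ only in coordinate $j$. Their linear predictors differ by $2\Delta$ in absolute value at every candidate point. Since $w\le1/4$, the Kullback–Leibler divergence of one response is at most $\Delta^2/2$. By the chain rule, the divergence of the whole adaptive experiment is at most $1/8$. Pinsker's inequality bounds the total variation distance by $1/4$. Consequently,

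$$
\mathbb E_\theta\,\hat\xi\{z_j=\operatorname{sign}\theta_j\}+\mathbb E_{\theta'}\,\hat\xi\{z_j=\operatorname{sign}\theta_j'\}\ge\tfrac34 .
$$

Averaging (24) over $\theta$ and using $m\ge l/3$ gives

$$
\max_\theta\mathbb E_\theta L(\hat\xi)\ge\tfrac34c_1m\Delta\ge\frac{c_1l}{8\sqrt n}.
$$

For the last assertion, replace $F$ by $F_\alpha=(1-\alpha)F+\alpha F_{\mathrm{unif}}$. The new criterion is at least $1-\alpha$ times the old one. Its minimum $T_\alpha^*$ satisfies $\limsup_{\alpha\downarrow0}T_\alpha^*\le T^*$, because nonsingular designs approach $T^*$. The efficiency of every design therefore grows by a factor of at most $T_\alpha^*/\{(1-\alpha)T^*\}\le1+o(1)$. There are only finitely many $\theta$, so for small enough $\alpha$ the bound holds with $c=c_1/16$. ∎
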